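# Prescribing Which Self-Adaptive Projection Gradient Methods Converge Strongly for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For a consistent multiple-sets split feasibility problem in Hilbert spaces, the cyclic projection gradient method with the self-adaptive step size converges weakly, and so does the simultaneous method for every vector of positive weights. We ask which of these methods can fail to converge strongly on one and the same problem. For at least two domain sets and relaxation parameter 2, we show that there is no restriction. Given any collection of these methods, there is a problem on which each method in the collection fails to converge strongly from some initial point, while each of the others converges strongly from every initial point. The domain sets are subspaces, the only range set is a cone, the operator is an isometry, and the solution is unique. The spaces are separable if the prescribed weights form an $F_\sigma$ set, and may be nonseparable otherwise. On the same problem, any finite cap on the step size makes all the methods converge strongly.

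**Keywords** Multiple-sets split feasibility problem · Projection gradient methods · Self-adaptive step size · Strong convergence

**Mathematics Subject Classification** 90C25 · 47J25 · 46C05

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator lies in another closed convex set. Its standard solver is Byrne's CQ algorithm [2]. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [3] allows finitely many sets on each side.

Xu [4] solved the MSSFP in Hilbert spaces by methods whose step size depends on the norm of the operator. López et al. [5] removed this dependence from the CQ algorithm by a self-adaptive step size of Polyak type, and Wen et al. [6] used that step size in a cyclic and a simultaneous method for the MSSFP. Wang, Hu, Yu and Zhuang [7] placed both in one family of methods and proved weak convergence. They also showed that the simultaneous method can miss the solution set if a weight vanishes. Thus, for weak convergence, all that matters about the weights is that they are positive.

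Strong convergence is more delicate. It can fail for alternating projections, by Hundal's example [8], and for averaged projections, as shown by Bauschke et al. [9]. Bauschke and Tung [10,11] recently obtained counterexamples for Cesàro means and for FISTA. Strong convergence does hold under regularity conditions [12,13] and, for quasi-periodic projections, under symmetry conditions [14]. These counterexamples exhibit a bad orbit, while the sufficient conditions are conditions on the sets and the operator. To our knowledge, no consistent problem is known on which one of the methods of [6] converges strongly from every initial point and another does not.

In this paper, we ask how strong convergence depends on the choice among these methods. For at least two domain sets and relaxation parameter 2, we prove that every conceivable dependence occurs, if nonseparable spaces are allowed (Theorem 3.1). Every $F_\sigma$ set of bad weights occurs in $\ell^2$. For instance, there is a problem in $\ell^2$ on which the simultaneous method converges strongly from every initial point exactly when its two weights are irrational. The cause is the unboundedness of the step size: any finite cap restores strong convergence on our problems (Theorem 4.1).

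Our construction uses the classical device of turning a vector by many small steps at little cost in norm; see [8,15]. The new ingredients are constraints that read the weights off the decay of auxiliary coordinates, and an asymptotically sharp lower bound, valid for every orbit that does not converge strongly, on the time needed to reach these constraints.

Section 2 collects notation and two lemmas. Section 3 contains the construction and the main theorem. Section 4 treats bounded step sizes, and Section 5 concludes.

## 2 Notations and Preliminary Results

All Hilbert spaces are real. For a nonempty closed convex set $C$, we write $d_C$ for its distance function and $\mathbb P_C$ for the projection onto it. The polar of a cone $K$ is $K^\circ:=\{g:\langle g,z\rangle\le0\text{ for all }z\in K\}$. Inequalities in $\mathbb R^t$ are read entrywise. The following facts are standard; see [16].

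**Lemma 2.1** *The mappings $\mathbb P_C$ and $\mathbb I-\mathbb P_C$ are nonexpansive, and*
$$\langle x-\mathbb P_Cx,\,x-y\rangle\ge d_C^2(x)-d_C(x)d_C(y)\quad\text{for all }x,y.$$
*If $C$ is a cone, then $x-\mathbb P_Cx\in C^\circ$ and $\langle x-\mathbb P_Cx,x\rangle=d_C^2(x)$.*

Let $A:\mathbb H_1\to\mathbb H_2$ be a nonzero bounded linear operator, and let $C_i\subseteq\mathbb H_1$ and $Q_j\subseteq\mathbb H_2$ be closed and convex. The MSSFP is to find
$$x\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j.\tag{1}$$
Its solution set $S$ is assumed to be nonempty. Given $\beta_j>0$, put
$$p(x):=\frac12\sum_{j=1}^r\beta_jd_{Q_j}^2(Ax),\qquad \lambda(x):=\frac{2p(x)}{\|\nabla p(x)\|^2},$$
where $0/0:=0$. Since $\nabla p(x)=\sum_j\beta_jA^*(\mathbb I-\mathbb P_{Q_j})Ax$, we have $\lambda(x)\ge1/L$ whenever $p(x)>0$, with $L:=\|A\|^2\sum_j\beta_j$.

The next lemma is a variant of [7, Lemma 2.5] with an arbitrary comparison point.

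**Lemma 2.2** *Let $0\le\lambda\le\lambda(x)$, and let $\omega_i\ge0$ with $\sum_i\omega_i=1$. Put*
$$u:=x-\lambda\nabla p(x),\quad x^+:=\sum_i\omega_i\mathbb P_{C_i}u,\quad e:=2\lambda p(x)+\sum_i\omega_id_{C_i}^2(u).$$
*Then $\|u-x\|^2+\|x^+-u\|^2\le e$ and, for each $y\in\mathbb H_1$,*
$$\|x^+-y\|^2\le\|x-y\|^2-e+4\lambda\sqrt{p(x)p(y)}+2\sum_i\omega_id_{C_i}(u)d_{C_i}(y).\tag{2}$$

**Proof** We have $\|u-x\|^2\le2\lambda p(x)$. Lemma 2.1 and the Cauchy–Schwarz inequality give
$$\langle\nabla p(x),x-y\rangle\ge2p(x)-2\sqrt{p(x)p(y)},$$
$$\|\mathbb P_{C_i}u-y\|^2\le\|u-y\|^2-d_{C_i}^2(u)+2d_{C_i}(u)d_{C_i}(y).$$
Both assertions follow by expanding $\|u-y\|^2$ and using the convexity of $\|\cdot\|^2$. $\square$

## 3 Self-Adaptive Projection Gradient Methods

Let $t\ge2$, and put
$$\Sigma:=\Big\{w\in\,]0,1[^t:\sum_iw_i=1\Big\},\qquad\mathcal M:=\Sigma\cup\{\mathrm{cyc}\}.$$
Each element of $\mathcal M$ names one method.

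**Algorithm 3.1**

Step 0 Choose $w\in\mathcal M$, a cap $\bar\lambda\in\,]0,\infty]$ and $x_0\in\mathbb H_1$. Set $n:=0$.

Step 1 Set $\lambda_n:=\min\{\bar\lambda,\lambda(x_n)\}$ and $u_n:=x_n-\lambda_n\nabla p(x_n)$.

Step 2 If $w\in\Sigma$, set $\omega^n:=w$. If $w=\mathrm{cyc}$, let $\omega^n$ be the coordinate unit vector with index $i(n):=(n\bmod t)+1$.

Step 3 Set $x_{n+1}:=W_nu_n$, where $W_n:=\sum_i\omega_i^n\mathbb P_{C_i}$. Increase $n$ by one and return to Step 1.

**Remark 3.1** For $\bar\lambda=\infty$, these are the simultaneous and cyclic methods of [6,7] with relaxation parameter $\rho_n\equiv2$. This value maximizes the guaranteed decrease in [7, (12)]. All of these methods converge weakly to a solution [7, Corollaries 3.1 and 3.2].

Let $e_n$ be the quantity $e$ of Lemma 2.2 at step $n$. Taking $y\in S$ in (2), we see that, for every cap, $\|x_n-y\|$ is nonincreasing and
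$$\sum_n\|u_n-x_n\|^2\le\sum_ne_n\le d_S^2(x_0),\qquad p(x_n)\to0.\tag{3}$$

**Definition 3.1** The *failure set* $\mathcal F(\bar\lambda)$ of problem (1) consists of those $w\in\mathcal M$ for which Algorithm 3.1 with cap $\bar\lambda$ fails to converge strongly from at least one initial point.

Our main result says that the failure set of the uncapped methods can be anything.

**Theorem 3.1** *Let $t\ge2$, and let $B$ be any subset of $\mathcal M$. There is a problem (1), with $r=1$, closed linear subspaces $C_1,\dots,C_t$, a closed convex cone $Q_1$, a linear isometry $A$ and $S=\{0\}$, such that*
$$\mathcal F(\infty)=B.$$
*If $B\cap\Sigma$ is an $F_\sigma$ set, then $\mathbb H_1$ and $\mathbb H_2$ can be taken separable.*

We first construct the problem and prove four lemmas. In the construction, the gradient steps turn a vector through infinitely many orthogonal directions. Meanwhile, the projections make certain coordinates, the *clocks*, decay like $w_i^n$. At certain *gates*, the vector can proceed without losing norm only if the clocks have not run down.

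**Parameters.** For $s\ge1$, put
$$N_s:=(s+1)!,\qquad T_0:=0,\qquad G_s:=T_{s-1}+N_s+1,\qquad T_s:=G_s+2^s+1.$$
Then $T_s/N_s\to1$. An index $k$ *belongs to stage $s$* if $T_{s-1}<k\le T_s$. Let $\{\nu^s\}$ list the rational points of $]0,1[^t$, each infinitely often, and define $\psi_s\in\mathbb R^t$ by
$$\psi_{s,i}:=s\,(\nu_i^s)^{-T_s}.$$
Finally, put
$$\eta_s:=\frac{T_s^{-2T_s}}{T_s+\|\psi_s\|},\qquad\epsilon_1:=1,\qquad\epsilon_{k+1}:=\eta_s^2\epsilon_k\quad\text{for }k\text{ in stage }s.$$

**Tracks and gates.** Write $B\cap\Sigma=\bigcup_{\gamma\in\Gamma_0}F_\gamma$, where $\Gamma_0\ne\emptyset$ and each $F_\gamma$ is closed in $\Sigma$, possibly empty. This is always possible, since singletons are closed, and $\Gamma_0$ can be taken countable if $B\cap\Sigma$ is $F_\sigma$. Let $\Gamma:=\Gamma_0$ if $\mathrm{cyc}\notin B$, and let $\Gamma:=\Gamma_0\cup\{*\}$, with a new element $*$, if $\mathrm{cyc}\in B$. The elements of $\Gamma$ are called *tracks*.

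- A track $\gamma\in\Gamma_0$ is *gated at stage $s$* if no $w\in F_\gamma$ satisfies $w<\nu^s$. Its gate vector is then $\psi_s^\gamma:=\psi_s$.
- The track $*$ is gated at every stage, with $\psi_s^*:=(T_s,0,\dots,0)$.

In both cases, the nonzero entries of $\psi_s^\gamma$ are at least $s$, and
$$\eta_s\|\psi_s^\gamma\|\le T_s^{-2T_s}.\tag{4}$$

**The space and the subspaces.** Let $\mathbb X$ be the Hilbert space of square-summable sequences $(a_s,b_s,\tau_s)_{s\ge1}$ with $a_s,b_s\in\mathbb R$ and $\tau_s\in\mathbb R^t$. We call $a_s,b_s,\tau_s$ the coordinates of stage $s$, and $\tau_s$ its clock. Let $\mathbb H_1:=\ell^2(\Gamma;\mathbb X)$. The component of $x$ in track $\gamma$ is denoted by $x^\gamma$, and its coordinates by $a_s^\gamma(x)$, $b_s^\gamma(x)$ and $\tau_s^\gamma(x)$. Put
$$C_i:=\{x:\tau_{s,l}^\gamma(x)=0\text{ for all }\gamma,\ s\text{ and }l\ne i\}.$$
Thus $W_n$ fixes the $a$- and $b$-coordinates and multiplies the $i$th entry of every clock by $\omega_i^n$.

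**The cone and the operator.** For $0\le\theta\le\pi/2$, let $V(\theta)\subseteq\mathbb R^2$ be the closed cone of points with polar angle in $[\theta,\pi/2]$. For $k$ in stage $s$, let $K_k$ consist of all $x\in\mathbb H_1$ such that, in every track $\gamma$, the coordinates of the stages before $s$ vanish and the following condition holds.

- *First turn*, $k=T_{s-1}+l$ with $1\le l\le N_s$: $\ (a_s,b_s)\in V\big(\pi l^2/(2N_s^2)\big)$.
- *Gate*, $k=G_s$: $\ a_s=0$, $b_s\ge0$ and, if $\gamma$ is gated at stage $s$, also $b_s\le\langle\psi_s^\gamma,\tau_s\rangle$.
- *Second turn*, $k=G_s+l$ with $1\le l\le2^s$: the conditions for $k=G_s$, and $(b_s,a_{s+1})\in V(\pi l/2^{s+1})$.
- *Clearing*, $k=T_s$: $\ a_s=b_s=0$, $\tau_s=0$ and $a_{s+1}\ge0$.

These closed convex cones decrease with $k$, and their intersection is $\{0\}$. Write $d_k:=d_{K_k}$ and $\mathbb P_k:=\mathbb P_{K_k}$. Each $\mathbb P_k$ acts track by track. A coordinate is *free* for $K_k$ if it does not occur in the definition of $K_k$. Every element of $K_k^\circ$ vanishes in the free coordinates.

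Define
$$f(x):=\sup_{k\ge1}\epsilon_kd_k(x).$$
This function is sublinear and 1-Lipschitz, and it vanishes only at $0$. Let
$$\mathbb H_2:=\mathbb H_1\times\mathbb R,\qquad Q_1:=\operatorname{epi}f,\qquad Ax:=(x,0),\qquad\beta_1:=1.$$
Then $S=\{0\}$. The first lemma describes the gradient step for this problem.

**Lemma 3.1** *Let $0<\|x\|\le1$, $g:=\nabla p(x)$, $v:=x-g$ and $\hat u:=x-\lambda(x)g$. Let $k$ belong to stage $s$.*

(i) *We have $f(x)\le2f(v)\le2\sqrt{2p(x)}$, $\langle g,x\rangle=2p(x)$, $\lambda(x)\ge2$ and*
$$\hat u=v-\frac{\langle g,v\rangle}{\|g\|^2}\,g.$$

(ii) *If $f(x)>\eta_s\epsilon_k$, then*
$$g=\sum_{l\le k}\alpha_l\epsilon_l^2(v-\mathbb P_lv)\in K_k^\circ,\tag{5}$$
*where $\alpha_l\ge0$, $\sum_l\alpha_l=1$, and $\alpha_l>0$ only if $\epsilon_ld_l(v)=f(v)$.*

(iii) *In every track, $\langle g^\gamma,x^\gamma\rangle\ge0$ and $\|v^\gamma\|\le\|x^\gamma\|$.*

(iv) *If $k\ge2$, $x\in K_{k-1}$ and $d_k(x)\ge\eta_s$, then $\hat u=\mathbb P_kx$.*

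**Proof** (i) We have $2p(x)=\min_y\{\|x-y\|^2+f^2(y)\}$, and the formula for $\nabla p$ shows that $v$ is the minimizer. Hence $g\in f(v)\partial f(v)$. Since $f$ is sublinear and 1-Lipschitz, $\langle g,v\rangle=f^2(v)$ and $\|g\|\le f(v)$. It follows that $\|v\|\le\|x\|$, $f(x)\le2f(v)$ and
$$\langle g,x\rangle=\|g\|^2+f^2(v)=2p(x)\ge2\|g\|^2.$$
So $\hat u$ is the projection of $x$ onto $g^\perp$, which is also the projection of $v$ onto $g^\perp$.

(ii) We have $f(v)>\eta_s\epsilon_k/2$, whereas $\sup_{l>k}\epsilon_ld_l(v)\le\eta_s^2\epsilon_k$ and $\eta_s<1/2$. Thus $f=\max_{l\le k}\epsilon_ld_l$ near $v$. The formula for the subdifferential of a finite maximum gives (5), and $K_l^\circ\subseteq K_k^\circ$ for $l\le k$.

(iii) Assertion (ii) applies for all large $k$. By (5) and Lemma 2.1, applied in track $\gamma$, we get $\langle g^\gamma,v^\gamma\rangle\ge0$. Both inequalities follow from $x^\gamma=v^\gamma+g^\gamma$.

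(iv) The point $v':=x-\epsilon_k^2(1+\epsilon_k^2)^{-1}(x-\mathbb P_kx)$ minimizes $\|x-\cdot\|^2+\epsilon_k^2d_k^2$. It lies in $K_{k-1}$ and satisfies $\|v'\|\le1$ and $d_k(v')\ge\eta_s/2$. Hence $f(v')=\epsilon_kd_k(v')$. As $f\ge\epsilon_kd_k$ everywhere, $v=v'$. Therefore $g$ is a positive multiple of $x-\mathbb P_kx$, and the projection of $x$ onto $g^\perp$ is $\mathbb P_kx$. $\square$

The next lemma shows that a gradient step can barely overshoot a gate.

**Lemma 3.2** *There are numbers $\xi_s\ge0$, tending to $0$, such that the following holds for all large $s$. Let $\gamma$ be gated at stage $s$, and write $\psi:=\psi_s^\gamma$, $\tau:=\tau_s^\gamma$ and $k:=G_s$. Suppose that $\|x\|\le1$, $f(x)>\eta_s\epsilon_k$ and $\langle\psi,\tau(x)\rangle\ge-1$. Then either $\tau(\hat u)=\tau(x)$, or $\tau(\hat u)-\tau(x)$ is a positive multiple of $\psi$ and*
$$\langle\psi,\tau(\hat u)\rangle\le\|x^\gamma\|+\xi_s.$$

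**Proof** In this proof, $o(1)$ denotes quantities that depend only on $s$ and tend to $0$. Put $h:=v-\mathbb P_kv$. By (5), $g=\alpha h+g'$ with $\alpha\ge0$ and $g'\in K_{k-1}^\circ$. The clocks of stage $s$ are free for $K_{k-1}$, so
$$\tau(v)=\tau(x)-\alpha\tau(h),\qquad\tau(\hat u)=\tau(v)-\kappa\tau(h),\qquad\kappa:=\frac{\alpha\langle g,v\rangle}{\|g\|^2}\ge0.\tag{6}$$
We may assume that $\alpha>0$ and $\tau(h)\ne0$, since otherwise $\tau(\hat u)=\tau(x)$.

We first show that $\kappa\le1+o(1)$. As $\alpha>0$, we have $\epsilon_{k-1}d_{k-1}(v)\le\epsilon_kd_k(v)$, that is, $d_{k-1}(v)\le\eta_s^2\|h\|$. Put $v':=\mathbb P_{k-1}v$ and $h':=v'-\mathbb P_kv'$. Then $\|h-h'\|\le\eta_s^2\|h\|$.

The vector $h'$ is supported on the coordinates $(b_s,\tau_s)$ of the gated tracks. In such a track, with gate vector $\psi'$, it equals $(\mu-\mu',-\mu\psi')$, where $\mu,\mu'\ge0$ are the multipliers of the constraints $b_s\le\langle\psi',\tau_s\rangle$ and $b_s\ge0$. If $\mu'>0$, then $b_s(\mathbb P_kv')=0$, and so $\mu-\mu'=b_s(v')\ge0$. In every case,
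$$0\le\mu-\mu'\le\mu\le\|\mu\psi'\|/s.$$
Consequently, the part of $h$ in the clocks of stage $s$ has norm at least $(1-o(1))\|h\|$. Since $g'$ vanishes in these coordinates,
$$\alpha\|h\|\le(1+o(1))\|g\|,\qquad\|g'\|\le(2+o(1))\|g\|.$$
Moreover, $\langle h,v\rangle=\|h\|^2$ and $\langle g',v\rangle\le\|g'\|d_{k-1}(v)$. Hence
$$\kappa\le\frac{\alpha^2\|h\|^2+\eta_s^2\alpha\|h\|\,\|g'\|}{\|g\|^2}\le1+o(1).$$

Now consider the projection of $v$ itself. We have $\tau(h)=-\mu\psi$ with a multiplier $\mu>0$, so the gate constraint of track $\gamma$ is active at $\mathbb P_kv$:
$$\langle\psi,\tau(\mathbb P_kv)\rangle=b_s^\gamma(\mathbb P_kv)\le\|v^\gamma\|\le\|x^\gamma\|.$$
By (6), $\langle\psi,\tau(v)\rangle\ge-1$, and so $\mu\|\psi\|^2\le2$. Again by (6), $\tau(\hat u)-\tau(x)=(\alpha+\kappa)\mu\psi$ and
$$\langle\psi,\tau(\hat u)\rangle=\langle\psi,\tau(\mathbb P_kv)\rangle+(\kappa-1)\mu\|\psi\|^2\le\|x^\gamma\|+o(1).\qquad\square$$

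In the next two lemmas, $\{x_n\}$ is generated by Algorithm 3.1, with any $w\in\mathcal M$ and any cap, and it **does not converge strongly**. The iteration is positively homogeneous, so we may assume that $0<\|x_n\|\le1$ for all $n$. By (3) and Lemma 3.1(i), $f(x_n)\to0$. For $k$ in stage $s$, define
$$m(k):=\min\{n:f(x_n)\le\eta_s\epsilon_k\},\qquad x[k]:=x_{m(k)}.$$
The times $m(k)$ are nondecreasing and tend to infinity, and
$$d_k(x[k])\le\eta_s.\tag{7}$$
For $n<m(k)$, Lemma 3.1 gives $\nabla p(x_n)\in K_k^\circ$ and $\lambda_n\|\nabla p(x_n)\|^2\le\langle\nabla p(x_n),x_n\rangle$. Thus, for $n<m(k)$,
$$\begin{gathered}\|u_n-z\|\le\|x_n-z\|\quad\text{for all }z\in K_k,\\ u_n\text{ and }x_n\text{ agree in the coordinates that are free for }K_k.\end{gathered}\tag{8}$$
We write $M_s:=m(G_s-1)$ for the time at which the first turn of stage $s$ is completed.

**Lemma 3.3** *There is a track $\gamma$ such that $\|x_n^\gamma\|$ tends to some $R>0$. For this track, as $s\to\infty$,*
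$$a_s^\gamma(x[T_{s-1}])\to R,\qquad b_s^\gamma(x[G_s-1])\to R.\tag{9}$$
*Furthermore, along any infinite set of stages at which $\gamma$ is gated,*
$$\tau_s^\gamma(x[G_s])\to0\quad\Longrightarrow\quad\liminf_s\,\langle\psi_s^\gamma,\tau_s^\gamma(x[G_s])\rangle\ge R.\tag{10}$$

**Proof** By Lemma 3.1(iii), $\|x_{n+1}^\gamma\|^2\le\|x_n^\gamma\|^2+\|u_n^\gamma-x_n^\gamma\|^2$ in every track. In view of (3), $\|x_n^\gamma\|^2$ converges. It is bounded by $\|x_0^\gamma\|^2+\sum_n\|u_n^\gamma-x_n^\gamma\|^2$, which is summable over $\gamma$. If all the limits were zero, dominated convergence would give $\|x_n\|\to0$. This proves the first assertion.

Let $k$ be $T_{s-1}$, $G_s-1$ or $G_s$. The coordinates that are free for $K_k$ belong to stages $s$ and later. By (8), their absolute values at time $m(k)$ are at most their initial ones, so their total norm tends to $0$ as $s\to\infty$. By (7), the same is true of the coordinates that vanish on $K_k$, and of the negative part of the coordinate that $K_k$ requires to be nonnegative.

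What remains of $x[k]^\gamma$ in the three cases is $a_s$, $b_s$ and $(b_s,\tau_s)$, respectively. This proves (9). Under the hypothesis of (10), it also gives $b_s^\gamma(x[G_s])\to R$. By (7),
$$b_s^\gamma(x[G_s])\le\langle\psi_s^\gamma,\tau_s^\gamma(x[G_s])\rangle+(1+\|\psi_s^\gamma\|)\eta_s,$$
and (10) follows from (4). $\square$

We now show that no choice of the initial point lets the orbit reach the gates substantially early. This is why the angular increments of the first turn were chosen to increase.

**Lemma 3.4** *We have $\liminf_{s\to\infty}M_s/T_s\ge1$.*

**Proof** Fix $\xi\in\,]0,1[$ and let $s$ be large. Write $N:=N_s$, $k:=T_{s-1}$, $\eta:=\eta_s$, $\theta_l:=\pi l^2/(2N^2)$ and $\delta_l:=\theta_l-\theta_{l-1}$. Let $\Pi$ be the orthogonal projection that keeps, in every track, the stages before $s$ and the coordinates $a_s,b_s$. Put
$$y_l:=\Pi x[k+l]\quad(0\le l\le N),\qquad z_l:=\mathbb P_{k+l}y_{l-1},\quad D_l:=\|y_{l-1}-z_l\|\quad(1\le l\le N).$$
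The point $z_l$ lies in the range of $\Pi$ and all its clocks vanish, so every $W_n$ fixes it. Also, $W_n$ commutes with $\Pi$. By (8), $\|\Pi x_n-z_l\|$ is nonincreasing up to time $m(k+l)$. Hence
$$\|y_l-z_l\|\le D_l,\qquad\|y_l-y_{l-1}\|\le2D_l.\tag{11}$$

We claim that
$$D_{l+1}\ge\frac{D_l}{2N}-3\eta\qquad(2\le l<N).\tag{12}$$
Put $y':=\mathbb P_{k+l-1}y_{l-1}$ and $z':=\mathbb P_{k+l}y'$. By (7), $\|y'-y_{l-1}\|\le\eta$. Thus $\|y'-z'\|\ge D_l-\eta$ and, by (11), $\|y_l-z'\|\le D_l+\eta$.

Consider a track in which $y'$ and $z'$ differ. There $z'$ has polar angle $\theta_l$ and some length $\varrho$. Its distance from $y'$ is at most $\varrho\tan\delta_l$, and its distance from $V(\theta_{l+1})$ is $\varrho\sin\delta_{l+1}$. Since $\delta_{l+1}/\delta_l\ge1+1/N$ and $\delta_{l+1}\le\pi/N$, we have $\sin\delta_{l+1}/\tan\delta_l\ge1+1/(2N)$ for large $N$. Summing squares over the tracks, we obtain
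$$D_{l+1}=d_{k+l+1}(y_l)\ge d_{k+l+1}(z')-D_l-\eta\ge\Big(1+\frac1{2N}\Big)(D_l-\eta)-D_l-\eta,$$
which gives (12).

Let $l^*:=\lceil\xi N\rceil$. By (7) and (8), $y_0$ is within $\eta_{s-1}$ of $K_k$, and its $b_s$-coordinates have total norm $o(1)$. As $\theta_1\to0$, this gives $D_1=o(1)$. On the other hand, (9), (7) and (11) yield
$$R\sin(\pi\xi^2/2)-o(1)\le d_{k+l^*}(y_0)\le\eta+2\sum_{l=1}^{l^*}D_l.$$
Hence, for large $s$, some $l$ with $2\le l\le l^*$ satisfies $D_l\ge N^{-2}$.

By (12), $D_{l+1}\ge D_l/(4N)$ as long as $D_l\ge12N\eta$. Since $\eta\le N^{-2N}$, we have $12N\eta\le N^{-2}(4N)^{-N}$ for large $s$. By induction,
$$D_l\ge N^{-2}(4N)^{-N}>\eta\qquad(l^*\le l\le N).$$
For these $l$, (7) forces $m(k+l)>m(k+l-1)$. Thus $M_s\ge(1-\xi)N_s$. As $T_s/N_s\to1$ and $\xi$ is arbitrary, the lemma follows. $\square$

**Proof of Theorem 3.1** Let $\bar\lambda=\infty$. It remains to show that $\mathcal F(\infty)=B$ for the problem constructed above.

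*Step 1: each $w\in B\cap\Sigma$ fails.* Choose $\gamma$ with $w\in F_\gamma$, and let $s_0$ be large. Let $x_0$ be supported on track $\gamma$, with
$$a_{s_0}=\tfrac12,\qquad\tau_s=(1/s,\dots,1/s)\quad(s\ge s_0),$$
and with all other coordinates zero. Then $\|x_0\|\le1$ and $x_0\in K_{T_{s_0-1}}$. We verify inductively that the gradient steps project onto the subsequent cones one at a time, omitting the cones $K_{G_s}$.

During stage $s$ we have $n\le T_s$, and $\tau_{s,i}^\gamma(x_n)=w_i^n/s$ until this clock is cleared. If $\gamma$ is gated at stage $s$, then $w_i\ge\nu_i^s$ for some $i$, and so
$$\langle\psi_s,\tau_s^\gamma(x_n)\rangle\ge w_i^n(\nu_i^s)^{-T_s}\ge1.$$
Thus the gate inequality holds throughout the stage and does not affect the projections.

Each projection in a turn rotates the vector of $a$- and $b$-coordinates through the current angular increment $\delta$, and multiplies its length by $\cos\delta$. The squares of the increments in stage $s$ have sum $O(1/N_s+2^{-s})$. For large $s_0$, the length therefore stays above $1/4$.

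The distance to the next cone is at least $\frac14\sin(\pi/(2N_s^2))$ during the turns, and at least $t^{-T_s}/s$ at the clearing step. Both numbers exceed $\eta_s$ for $s\ge s_0$, so Lemma 3.1(iv) applies at every step. The operator $W_n$ keeps the point in the cone just reached. This completes the induction.

Hence $\|x_n\|\ge1/4$ for all $n$. Since $f(x_n)\to0$, the only possible strong limit is $0$, and so $w\in\mathcal F(\infty)$.

*Step 2: if $\mathrm{cyc}\in B$, then the cyclic method fails.* Let $x_0$ have the single nonzero coordinate $a_{s_0}^*=1/2$, with $s_0$ large. We again verify inductively that the length of the vector of $a$- and $b$-coordinates stays above $1/4$. The first turn of each stage runs as in Step 1, with all clocks zero.

Suppose now that $(b_s,a_{s+1})$ has angle $\pi l/2^{s+1}$ with $0\le l<2^s$, and that all other coordinates vanish. The point lies in $K_{G_s-1}$, at distance $b_s/\sqrt{1+T_s^2}\ge\eta_s$ from $K_{G_s}$. The gradient step therefore projects it onto $K_{G_s}$. This multiplies $b_s$ by $T_s^2/(1+T_s^2)$ and makes $\tau_{s,1}$ positive. If $i(n)\ne1$, then $W_n$ resets the clock to zero, and the same kind of step is repeated.

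After at most $t$ such steps, one with $i(n)=1$ has been made, and the clock survives it. By then the angle has grown by only $O(t/T_s^2)=o(2^{-s})$. The point lies in $K_{G_s+l}$, at distance at least $\frac14\sin(\pi/2^{s+2})\ge\eta_s$ from $K_{G_s+l+1}$. The next gradient step rotates it to the angle $\pi(l+1)/2^{s+1}$; the gate does not interfere, because $b_s$ decreases. Then $\mathbb P_{C_2}$ resets the clock to zero.

After $2^s$ such rounds, the point lies in $K_{T_s}$. The relative loss of length in stage $s$ is $O(1/N_s+2^{-s}+t2^s/T_s^2)$, which is summable. Thus $\|x_n\|\ge1/4$ for all $n$ if $s_0$ is large, and $\mathrm{cyc}\in\mathcal F(\infty)$.

*Step 3: no $w\in\mathcal M\setminus B$ fails.* Suppose that some orbit of such a method does not converge strongly, and take $\gamma$ and $R$ from Lemma 3.3. We first find an infinite set of stages at which $\gamma$ is gated and along which
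$$\zeta_s:=\sum_{i=1}^t\psi_{s,i}^\gamma\prod_{n<M_s}\omega_i^n\to0.\tag{13}$$

- Let $w\in\Sigma$ and $\gamma\in\Gamma_0$. If $\nu>w$, then each $w'\in\Sigma$ with $w'<\nu$ satisfies $\|w'-w\|_1\le2\|\nu-w\|_1$. As $F_\gamma$ is closed in $\Sigma$ and does not contain $w$, there is a rational $\nu\in\,]0,1[^t$ with $\nu>w$ such that no $w'\in F_\gamma$ satisfies $w'<\nu$. Take the stages with $\nu^s=\nu$. By Lemma 3.4,
$$\zeta_s=s\sum_i\big(w_i^{M_s/T_s}/\nu_i\big)^{T_s}\to0.$$
- Let $w\in\Sigma$ and $\gamma=*$. Take all stages. Then $\zeta_s=T_sw_1^{M_s}\to0$ by Lemma 3.4.
- Let $w=\mathrm{cyc}$. Then $\Gamma=\Gamma_0$. Take the stages with $\nu^s=(1/t,\dots,1/t)$, at which every track is gated. Here $\zeta_s=0$ as soon as $M_s\ge2$.

Fix a large stage $s$ of the chosen kind, and write $\psi:=\psi_s^\gamma$ and $\tau:=\tau_s^\gamma$. For $n\ge M_s$, decompose
$$\tau(x_n)=\tau_n^0+\sigma_n,\qquad\tau(u_n)=\tau_n^0+\sigma_n',\qquad\text{where }\tau_n^0:=\tau(W_{n-1}\cdots W_0x_0).$$
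Then $|\langle\psi,\tau_n^0\rangle|\le\zeta_s\le1$ and $\sigma_{n+1,i}=\omega_i^n\sigma_{n,i}'$. By (8), $\sigma_{M_s}=0$. Put
$$R_s:=\sup_{n\ge M_s}\|x_n^\gamma\|+\xi_s+\zeta_s,$$
so that $R_s\to R$.

Let $M_s\le n<m(G_s)$, and suppose that $\sigma_n\ge0$. Then Lemma 3.2 applies to $x_n$. It gives $\sigma_n'=\sigma_n+\mu_n\psi$ with $\mu_n\ge0$, and
$$\langle\psi,\sigma_n'\rangle\le\max\{\langle\psi,\sigma_n\rangle,R_s\}.\tag{14}$$
By induction, all these vectors are nonnegative and supported on the support of $\psi$.

We also have
$$\langle\psi,\sigma_{n+1}\rangle\le\chi\langle\psi,\sigma_n'\rangle\tag{15}$$
for a constant $\chi<1$. If $w\in\Sigma$, take $\chi:=\max_iw_i$. If $w=\mathrm{cyc}$, then the entry of $\sigma_n$ with index $i(n)$ is zero and the entries of $\psi$ are equal. So $\langle\psi,\sigma_{n+1}\rangle=\mu_n\|\psi\|^2/t$, and we may take $\chi:=1/t$.

By (14) and (15), $\langle\psi,\sigma_n\rangle\le\chi R_s$ for $M_s\le n\le m(G_s)$. Since the nonzero entries of $\psi$ are at least $s$, it follows that, along the chosen stages,
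$$\|\tau(x[G_s])\|\le\|\tau_s^\gamma(x_0)\|+\frac{R_s}{s}\to0,\qquad\limsup_s\,\langle\psi,\tau(x[G_s])\rangle\le\chi R<R.$$
This contradicts (10), and the theorem is proved. $\square$

Taking $B=\{\mathrm{cyc}\}$ and $B=\Sigma$ shows that neither kind of method is better than the other with respect to strong convergence.

**Corollary 3.1** *Let $t\ge2$ and $\bar\lambda=\infty$. There is a problem (1) in $\ell^2$ on which every simultaneous method of Algorithm 3.1 converges strongly from every initial point, while the cyclic method does not. There is another on which the cyclic method converges strongly from every initial point, while no simultaneous method does.*

**Example 3.1** Let $t=2$ and $\bar\lambda=\infty$. Each of the following is, for a suitable problem in $\ell^2$, a necessary and sufficient condition for the simultaneous method with weights $(w_1,1-w_1)$ to converge strongly from every initial point:

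- $w_1$ is irrational;
- $w_1\ne1/2$;
- $w_1=1/2$;
- $w_1$ belongs to a given Cantor set in $]0,1[$.

Indeed, in each case the remaining weights form an $F_\sigma$ set.

## 4 Projection Gradient Methods with Bounded Step Sizes

We now show that the failures in Theorem 3.1 are caused by the self-adaptive step size.

**Theorem 4.1** *For the problem constructed in Section 3, $\mathcal F(\bar\lambda)=\emptyset$ for every finite cap $\bar\lambda>0$.*

**Proof** Suppose that an orbit with $\|x_0\|\le1$ does not converge strongly, and take $\gamma$ and $R$ from Lemma 3.3. By (5), one gradient step changes the coordinates that are free for $K_{k-1}$ by at most $\bar\lambda\epsilon_k^2$ in norm.

In particular, $b_s^\gamma$ changes by at most $\bar\lambda\eta_{s-1}$ per iteration. Since $b_s^\gamma(x_0)\to0$, (9) gives $M_s\ge R/(2\bar\lambda\eta_{s-1})$ for large $s$. As $T_s\eta_{s-1}\to0$, we conclude that $M_s/T_s\to\infty$.

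Likewise, one gradient step changes $\tau_s^\gamma$ by at most $\bar\lambda\eta_s$. There is $\chi\in\,]0,1[$ such that $W_{n+1}W_n$ multiplies every clock entry by a factor of at most $\chi$. Hence
$$\|\tau_s^\gamma(x[G_s])\|\le\chi^{\lfloor M_s/2\rfloor}+\frac{2\bar\lambda\eta_s}{1-\chi}.$$

Take all stages if $\gamma=*$, and the stages with $\nu^s=(1/t,\dots,1/t)$ otherwise. At these stages $\gamma$ is gated and $\|\psi_s^\gamma\|\le T_s+st^{T_s+1}$. By (4) and $M_s/T_s\to\infty$, we obtain $\|\psi_s^\gamma\|\,\|\tau_s^\gamma(x[G_s])\|\to0$. This contradicts (10). $\square$

**Remark 4.1** In this problem, $L=1$ and $\lambda(x)\ge2$ for $x\ne0$. Theorem 4.1 therefore covers every constant step size in the classical range $]0,2/L[$ of [2,4]. Replacing such a step size by the self-adaptive one destroys strong convergence for exactly the methods in $B$.

For contrast, we record that no problem can separate the methods once the step size is capped. The proof is an elementary shadowing argument in the spirit of Passty [17] and Güler [18], and we claim no novelty for it.

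**Proposition 4.1** *For every consistent problem (1) and every finite cap $\bar\lambda>0$, the set $\mathcal F(\bar\lambda)$ is either empty or equal to $\mathcal M$.*

**Proof** Fix two methods, and let $c$ denote constants that do not depend on the initial points. Put $\phi:=\sqrt p+\sum_id_{C_i}$. Each set $C_i$ is used in any $t$ consecutive steps. So, for an orbit of either method, the first assertion of Lemma 2.2 gives $\phi^2(x_n)\le c(e_n+\dots+e_{n+t-1})$. Also, $\|u_n-x_n\|\le c\phi(x_n)$. By (3) and (2),
$$\sum_n\phi^2(x_n)\le c\,d_S^2(x_0),\qquad\|x_{n+1}-y\|^2\le\|x_n-y\|^2+c\,\phi(x_n)\phi(y)\quad(y\in\mathbb H_1).$$

Let $\{x_n\}$ be an orbit of the first method, and let $\{y_n\}$ be the orbit of the second with $y_0=x_N$. Applying the last inequality to each orbit in turn gives
$$\|x_{N+n+1}-y_{n+1}\|^2\le\|x_{N+n}-y_n\|^2+c\,\phi(x_{N+n})\big(\phi(y_n)+\phi(y_{n+1})\big).$$
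Therefore
$$\sup_n\|x_{N+n}-y_n\|^2\le c\,d_S(x_0)\Big(\sum_{n\ge N}\phi^2(x_n)\Big)^{1/2},$$
which tends to $0$ as $N\to\infty$. If all orbits of the second method converge strongly, then $\{x_n\}$ is a Cauchy sequence. $\square$

## 5 Conclusions

The cyclic method and the simultaneous methods with positive weights all converge weakly on every consistent MSSFP. We have shown that, for at least two domain sets and the self-adaptive step size with relaxation parameter 2, their strong convergence properties are independent of one another: any collection of them is the failure set of some problem. Every collection whose weights form an $F_\sigma$ set occurs already in $\ell^2$. A finite cap on the step size, however large, removes all failures from these problems.

We have not determined which other failure sets occur in separable spaces. Our proof also does not cover other relaxation parameters, or the relaxed methods of [7, Section 4].
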